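# The Price of Accuracy for Additively Decomposable Fitness Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An additively decomposable fitness function can be optimized approximately by discarding some components and applying dynamic programming to the rest. We prove two lower bounds that match this method. Let the alphabet have $q$ symbols, and let each component depend on at most $K+1$ of the $N$ positions.

The first bound is unconditional and concerns linear programs. Fix any pattern of dependence and any $w\ge K$, and let $q$ grow. The approximation ratio guaranteed by keeping a part of treewidth $w$ is attained by a relaxation of size $O(q^{w+1})$. Every larger fixed ratio requires size $\Omega((q/\log q)^{w+2})$. For the adjacent model with fixed $N\ge 2K+1$ and $0\le D<K$, the smallest relaxation with ratio $1-D/N$ therefore has size $q^{2K+1-D}$, up to logarithmic factors.

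The second bound is conditional and concerns all algorithms for the adjacent model. For a fixed alphabet, tables with values 0 and 1, and $0\le\delta<1$, additive error $\delta K$ can be achieved in time $N^{O(1)}q^{(2-\delta)K}$. The constant $2-\delta$ is optimal unless satisfiability of branching programs can be decided exponentially faster than by enumeration.

## 1 Introduction

Heuristic optimization gives up some accuracy in order to save work. For a given class of fitness functions, one would like to know how much work a given loss of accuracy can save.

Thompson and Wright study functions $f=\sum f_i$ on strings of length $N$ over an alphabet $\Sigma$, where each $f_i$ is nonnegative and depends on few positions. We write $q=|\Sigma|$. In their *adjacent* model, $f_i$ depends on positions $i,\ldots,i+K$, taken mod $N$. In their *arbitrary* model the positions are unrestricted. They optimize adjacent-model functions in time $O(Nq^{3K})$. Since the model has treewidth at most $2K$, this can be lowered to $O(Nq^{2K+1})$ (see Gao and Culberson, 2003). The tables have only $Nq^{K+1}$ entries, and the remaining factor $q^K$ is the cost of closing the string into a ring.

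Discarding $D\le K$ consecutive components divides this cost by $q^D$. We show that this rate, one factor of $q$ for each component lost, is optimal in two senses.

* **Linear programs.** For every fixed pattern of dependence in the arbitrary model, over growing alphabets, we find the exact ratio at which the size of a relaxation must pass from one power of $q$ to the next (Theorems 4.2 and 5.2). For the adjacent model with $N\ge2K+1$, these ratios are $1-D/N$ for $1\le D\le K$ (Corollary 5.4).
* **All algorithms.** Fix $K$ and $0\le D\le K-2$, and consider adjacent-model functions with 0/1 tables. Distinguishing optimum $N$ from optimum at most $N-D-1$ in time $N^{O(1)}q^{2K-D-\epsilon}$ would give an exponential speedup for satisfiability of branching programs (Theorem 6.3). The corresponding bound for a fixed alphabet and growing $K$ matches dynamic programming in the exponent (Corollary 6.4).

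We give a small example with $K=1$ and $N$ odd. Every component has the following table.

| $a_i$ | $a_{i+1}$ | $f_i$ |
|---|---|---|
| 0 | 0 | 0 |
| 0 | 1 | 1 |
| 1 | 0 | 1 |
| 1 | 1 | 0 |

The optimum is $N-1$. However, the uniform distributions on $\{01,10\}$ for consecutive pairs agree where they overlap, and together they score $N$. For each $D<K$ and $N\ge 2K+1$, we will construct a function that looks perfect in this sense on every $2K-D$ positions, although every string loses $D+1$ components.

Our contribution is the exact dependence on accuracy. Several ingredients are borrowed. Discarding a part of an instance is the method of Baker (1994), made fractional by Dvořák (2016). Tseitin's parity constraints on graphs of large treewidth are used as in Atserias, Bulatov and Dalmau (2007). The passage from local distributions to general linear programs follows Chan et al. (2016) and Lee, Raghavendra and Steurer (2015). It uses the decomposition into dense sets of Göös et al. (2016) and Kothari, Meka and Raghavendra (2017). Section 6 uses Reed–Solomon parity checks and the convexity idea of Behrend (1946), which appears in reductions such as that of Abboud, Lewi and Williams (2014).

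## 2 Applications

Maximum constraint satisfaction on a given constraint hypergraph is optimization in the arbitrary model. Aboulker et al. (2019) and Faenza, Muñoz and Pokutta (2022) give lower bounds for exact linear formulations in terms of treewidth. Carbonnel, Romero and Živný (2022) determine when a given level of the Sherali–Adams hierarchy is exact.

The closest work on approximation is that of Romero, Wrochna and Živný (2021). They show that this hierarchy gives an approximation scheme on fractionally treewidth-fragile classes, and they raise the possibility that their sufficient condition is also necessary. Corollary 5.3 gives a necessary and sufficient condition of this kind for linear programs, when only the pattern of dependence is restricted.

Optimizing an adjacent-model function amounts to finding a best cycle in a layered graph. The same task arises in decoding tail-biting codes, where the standard exact method makes one pass for each starting state (Ma and Wolf, 1986). Lincoln, Vassilevska Williams and Williams (2018) derived lower bounds for exact cycle problems from hypotheses on weighted cliques and hypercliques. Those hypotheses have since been refuted (Alman and Vassilevska Williams, 2026; Fischer, 2026).

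We reduce instead from branching programs, as Abboud et al. (2016) did for edit distance. Branching programs can represent CNF formulas of any clause width. The recently announced refutation of the Exponential Time Hypothesis is not known to give an exponential speedup even for such formulas (Kundu et al., 2026).

## 3 Formalization

A *pattern* $H$ is a list $S_0,\ldots,S_{m-1}$ of nonempty subsets of $\{0,\ldots,N-1\}$, each of size at most $K+1$, where $K\ge1$. A fitness function with this pattern has the form
$$f(\mathbf a)=\sum_i f_i(\mathbf a_{S_i}),\qquad f_i:\Sigma^{S_i}\longrightarrow R^{\ge0},$$
and is given by its tables. The *adjacent pattern* has $m=N>K$ and $S_i=\{i,\ldots,i+K\}$ mod $N$.

For a set $I$ of components, let $G_I$ be the graph on the positions in which two positions are joined if they lie in a common $S_i$ with $i\in I$. Write $\mathrm{tw}$ for treewidth, and define
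$$\rho_w(H)=\min_\pi\ \max\Big\{\sum_{i\in I}\pi_i:\ \mathrm{tw}(G_I)\le w\Big\},$$
where $\pi$ ranges over probability vectors on the components. This is the share of the weight that can always be kept while reducing the treewidth to $w$.

A *relaxation* for $H$ and $\Sigma$ consists of a polyhedron $P$, a point $y^{\mathbf a}\in P$ for each string $\mathbf a$, and an affine function $\ell_f$ for each fitness function $f$, such that $\ell_f(y^{\mathbf a})=f(\mathbf a)$. The polyhedron and the points do not depend on the tables. The *size* is the number of inequalities describing $P$. Variables and equations are not counted. The relaxation has *ratio* $r$ if
$$\max f\ \ge\ r\cdot\sup_P\ell_f\qquad\text{for every } f.$$

A *branching program* is an acyclic graph with a start node and with accepting and rejecting sinks. Each non-sink node names a Boolean variable and has one outgoing edge for each value. The program is *satisfiable* if some assignment leads to an accepting sink. A *fast satisfiability algorithm* decides this for programs with $n$ variables and $s$ nodes in time $2^{(1-\gamma)n}(n+s)^{O(1)}$, for some constant $\gamma>0$. No such algorithm is known.

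## 4 Approximation Algorithms

The methods of this section are standard. We record the bounds that will be matched later.

### 4.1 The adjacent case

Let $0\le D\le K$, and keep only $f_0,\ldots,f_{N-D-1}$. These components form a chain whose two ends share the positions $0,\ldots,K-D-1$.

For $\sigma\in\Sigma^{K-D}$ and $u\in\Sigma^K$, let $V_0[\sigma,u]$ be $0$ if $u$ begins with $\sigma$, and $-\infty$ otherwise. For $v\in\Sigma^{K-1}$ and $b\in\Sigma$, let
$$V_{i+1}[\sigma,vb]=\max\{V_i[\sigma,av]+f_i(avb):a\in\Sigma\}.\tag{1}$$
The optimum of the retained sum is the largest $V_{N-D}[\sigma,u]$ for which $u$ ends with $\sigma$. A string attaining it is found by tracing back.

**Theorem 4.1** *Let $f$ be an adjacent-model function and $0\le D\le K$. A string of fitness at least $(1-D/N)\max f$ can be found with $O(N^2q^{2K+1-D})$ operations. If the tables have values in $[0,1]$, then $O(Nq^{2K+1-D})$ operations give fitness at least $\max f-D$.*

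Proof. One application of (1) proves the second statement. For the first, try all $N$ rotations of the discarded interval. Each component is discarded in $D$ of them, so some rotation loses at most a fraction $D/N$ of the value of an optimal string. □

Suppose that the tables are 0/1 and $D<K$. For each $v$, equation (1) consists of $q^{K-D-1}$ max-plus products of $q\times q$ matrices with finite entries in $\{0,\ldots,N\}$. Encoding entries as powers (Yuval, 1976) gives, for fixed $K$, total time
$$N^{O(1)}q^{2K-D+(\omega-2)+o(1)},\tag{2}$$
where $\omega$ is the exponent of matrix multiplication.

The sets $\{0,\ldots,K-D-1\}\cup S_i$, for $0\le i<N-D$, form a path decomposition of the retained graph of width at most $2K-D$. Averaging over rotations therefore also shows that
$$\rho_{2K-D}\ge1-D/N.\tag{3}$$

### 4.2 The arbitrary case

We use the relaxation of Sherali and Adams (1990). It has a probability distribution on $\Sigma^X$ for each set $X$ of at most $w+1$ positions. Any two distributions must agree on their common positions. A string is represented by point masses. The objective is $\sum v_i$, where $v_i$ is the expectation of $f_i$ under the distribution for $S_i$.

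**Theorem 4.2** *For $w\ge K$, this relaxation has ratio $\rho_w(H)$ and size at most $(Nq+1)^{w+1}$.*

Proof. The only inequalities say that the probabilities are nonnegative, which gives the size. Take a feasible point. By the definition of $\rho_w$, some $I$ with $\mathrm{tw}(G_I)\le w$ satisfies $\sum_{i\in I}v_i\ge\rho_w\sum_i v_i$.

The distributions on the bags of a width-$w$ tree decomposition of $G_I$ can be glued along the tree into a distribution on strings. Each $S_i$ with $i\in I$ is a clique of $G_I$, and so lies in a bag. Since all components are nonnegative, the glued distribution has expected fitness at least $\sum_{i\in I}v_i$. □

For the adjacent pattern, it suffices to use the sets $S_i$ and the bags of the $N$ rotated path decompositions. This gives ratio $1-D/N$ with size $O(N^2q^{2K+1-D})$.

## 5 Lower Bounds for Linear Programs

### 5.1 An example

The idea is to place a separate contradiction on every set of components whose treewidth is too large. The contradictions occupy different coordinates of the symbols, so a string has to give way on all of them at once.

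We use the following theorem of Seymour and Thomas (1993). If $\mathrm{tw}(G)\ge w+1$, then one can assign to each set $X$ of at most $w+1$ vertices a connected component $\beta(X)$ of $G-X$, so that $X\subseteq Y$ implies $\beta(Y)\subseteq\beta(X)$.

**Lemma 5.1** *Let $H$ be a pattern and $w\ge K$. There are a finite vector space $\Omega$ over $\mathbb F_2$, a fitness function $g$ with pattern $H$ over the alphabet $\Omega$, and a linear functional $L$ on the real functions on $\Omega^N$, such that:*

1. *$\max g\le\rho_w(H)$, while $L(g)=L(1)=1$;*
2. *$L(h)\ge0$ whenever $h\ge0$ depends on at most $w+1$ positions;*
3. *$|L(h)|\le C\,E|h|$ for every $h$, where $C=|\Omega|^N$ and $E$ is the uniform average.*

Proof. Call $I$ *wide* if $\mathrm{tw}(G_I)>w$. Fix a wide $I$, take $\beta$ for $G_I$ as above, and choose $v_0\in\beta(\emptyset)$. The vertex $v_0$ is not isolated, because $\beta(\{v_0\})\subseteq\beta(\emptyset)$.

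Let $\Omega_I$ be the space of $\mathbb F_2$-valued functions on the edges of $G_I$. Say that $z\in\Omega_I^N$ *passes* component $i\in I$ if

* $z_u(e)=z_v(e)$ for each edge $e=uv$ inside $S_i$, and
* for each $v\in S_i$, the sum $\sum_{e\ni v}z_v(e)$ is 1 if $v=v_0$ and 0 otherwise.

Components outside $I$ are always passed. No string passes every component in $I$. Indeed, adding the parity conditions of all non-isolated vertices would count each edge twice and give $0=1$.

For $|X|\le w+1$, we define a distribution $\mu^I_X$ on $\Omega_I^X$. Choose $t\in\beta(X)$. Take a uniformly random set of edges whose odd-degree vertices are exactly $\{v_0\}\triangle\{t\}$. Such sets exist, since $v_0$ and $t$ both lie in the connected set $\beta(\emptyset)$. Give each $v\in X$ the indicator function of the chosen edges at $v$.

This distribution does not depend on $t$. If $t'\in\beta(X)$, then adding a path from $t$ to $t'$ inside $\beta(X)$, modulo 2, is a bijection between the two families of edge sets. It changes no edge that meets $X$. For $X\subseteq Y$ we may therefore use the same $t\in\beta(Y)$ for both sets, so $\mu^I_X$ is a marginal of $\mu^I_Y$. Component $i$ is passed with probability 1 under $\mu^I_{S_i}$, because $t\notin S_i$.

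Now let $\Omega=\prod_I\Omega_I$ and $\mu_X=\prod_I\mu_X^I$, where the products run over all wide $I$. Let $\pi$ attain the minimum that defines $\rho_w$. Let $g_i$ equal $\pi_i$ if component $i$ is passed in every factor, and 0 otherwise. For any string, the set of components passed in every factor is not wide, since otherwise the factor indexed by that set gives a contradiction. Thus $g=\sum g_i$ has maximum at most $\rho_w$.

The characters of $\Omega^N$ form a basis for its real functions. If a character $\chi$ depends on exactly the positions $X$, put $L(\chi)=E_{\mu_X}\chi$ when $|X|\le w+1$, and $L(\chi)=0$ otherwise. The marginals agree, so $L(h)=E_{\mu_X}h$ whenever $h$ depends only on a set $X$ of at most $w+1$ positions. This gives statements 1 and 2. Statement 3 holds because $|L(\chi)|\le 1$ and each of the $C$ Fourier coefficients of $h$ has absolute value at most $E|h|$. □

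### 5.2 The arbitrary case

We now hide the example in a large alphabet by labelling the symbols at each position with elements of $\Omega$.

**Theorem 5.2** *Fix a pattern $H$, an integer $w\ge K$, and a number $r>\rho_w(H)$. As $q\to\infty$, every relaxation for $H$ with ratio $r$ has size $\Omega\big((q/\log q)^{w+2}\big)$.*

Proof. Take $\Omega,g,L,C$ from Lemma 5.1, and let $c=\rho_w/r<1$. A *labelling* $x$ assigns an element $x_{j,a}\in\Omega$ to each pair of a position $j$ and a symbol $a\in\Sigma$. Labellings carry the uniform measure. Write
$$x[\mathbf a]=(x_{0,a_0},\ldots,x_{N-1,a_{N-1}}).$$

For each $x$, the function $\mathbf a\mapsto g(x[\mathbf a])$ has pattern $H$ and maximum at most $\rho_w$. Its objective is therefore at most $c$ on $P$. If the relaxation has size $R$, Farkas' lemma gives
$$c-g(x[\mathbf a])=\sum_{k=0}^R\lambda_k(x)s_k(\mathbf a),\qquad\lambda_k,s_k\ge0.\tag{4}$$
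Here $s_0=1$, and the other $s_k(\mathbf a)$ are the slacks of the inequalities at $y^{\mathbf a}$. Delete any term with $\lambda_k\equiv0$, and rescale the others so that $E\lambda_k=1$. Averaging (4) over $x$ shows that $\sum_ks_k(\mathbf a)\le1$.

For a function $\phi$ of labellings, let $\phi^{\mathbf a}(z)=E[\phi(x)\mid x[\mathbf a]=z]$ and $L_{\mathbf a}(\phi)=L(\phi^{\mathbf a})$. Then $|L_{\mathbf a}(\phi)|\le C\,E|\phi|$, and (4) yields
$$c-1=\sum_ks_k(\mathbf a)L_{\mathbf a}(\lambda_k).\tag{5}$$
We show that the right side cannot be this negative for every $\mathbf a$ unless $R$ is large.

Choose a constant $\eta\in(0,1)$ so that, with $\eta'=2((1+\eta)^N-1)$, we have $C(2\eta+\eta')\le(1-c)/2$. Put
$$\Lambda=\frac{R+1}{\eta},\qquad\tau=\frac\eta\Lambda,\qquad M=\frac{\log(1/\tau)}{\log(1+\eta)},\qquad\theta=\frac{1+\eta}{|\Omega|}.$$
Call a nonempty set $A$ of labellings *dense* if there is a set $J$ of at most $M$ coordinates with two properties. First, $x_J$ is constant on $A$. Second, for each set $J'$ disjoint from $J$, every value of $x_{J'}$ has probability at most $\theta^{|J'|}$ in $A$.

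Every set of measure at least $\tau$ contains a dense set. To see this, choose a maximal $J$ for which some value of $x_J$ has conditional probability at least $\theta^{|J|}$, and restrict to that value. (The empty set qualifies, so such a $J$ exists.) That probability is at most $|\Omega|^{-|J|}/\tau$, so $|J|\le M$. Maximality gives the second property. By repetition, every set can be partitioned into dense sets and a remainder of measure less than $\tau$.

Let $B$ be the set of labellings on which some $\lambda_k$ exceeds $\Lambda$. By Markov's inequality, its measure is at most $\eta$. The function $\lambda_k(1-1_B)$ is a nonnegative combination of indicators of its upper level sets, with coefficients summing to at most $\Lambda$. Partitioning these sets gives
$$\lambda_k=\lambda_k1_B+e_k+\sum_A\alpha_{k,A}u_A.\tag{6}$$
Here $e_k\ge0$ and $Ee_k\le\Lambda\tau=\eta$. Each $A$ is dense, and $u_A=1_A/\Pr(A)$. The coefficients are nonnegative, and $\sum_A\alpha_{k,A}\le E\lambda_k=1$.

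Substitute (6) into (5). By (4), $0\le\sum_ks_k(\mathbf a)\lambda_k1_B\le1_B$, so the first terms contribute at least $-C\eta$. The terms $e_k$ also contribute at least $-C\eta$.

Consider a dense set $A$ with fixed coordinates $J$, and let $X=\{j:(j,a_j)\in J\}$. Then $u_A^{\mathbf a}=hh'$, where $h$ is the density of a point mass on the positions $X$, and $h'\le(1+\eta)^N$ is a density on the other positions. Hence
$$E|u_A^{\mathbf a}-h|=E|h'-1|\le\eta'.$$
If $|X|\le w+1$, then $L(h)\ge0$, and so $L_{\mathbf a}(u_A)\ge-C\eta'$. In every case $L_{\mathbf a}(u_A)\ge-C$.

For a uniformly random string $\mathbf a$, the probability that $|X|\ge w+2$ is at most $(M/q)^{w+2}$. Averaging (5) over $\mathbf a$, and using $s_k(\mathbf a)\le1$ on this exceptional event, gives
$$1-c\le C\left(2\eta+\eta'+(R+1)(M/q)^{w+2}\right).$$
Thus $R+1\ge\frac{1-c}{2C}(q/M)^{w+2}$. If $R\le q^{w+2}$, then $M=O(\log q)$ and the theorem follows. Otherwise there is nothing to prove. □

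**Corollary 5.3** *Let $\mathcal H$ be a family of patterns with a common $K$. The following are equivalent.*

1. *For every $\epsilon>0$, the family has relaxations of ratio $1-\epsilon$ and size polynomial in $N$ and $q$.*
2. *$\inf_{H\in\mathcal H}\rho_w(H)\to1$ as $w\to\infty$.*

Proof. Theorem 4.2 shows that 2 implies 1. Conversely, suppose that ratio $1-\epsilon$ is attained with size $O((Nq)^b)$, and let $w\ge\max(K,b)$. Fix $H\in\mathcal H$ and let $q$ grow. Theorem 5.2 forces $\rho_w(H)\ge1-\epsilon$. □

### 5.3 The adjacent case

**Corollary 5.4** *For the adjacent pattern with $N\ge2K+1$, we have $\rho_{2K-D}=1-D/N$ for $0\le D\le K$. Consequently, fix such $N$ and $K$, fix $r$ with $1-K/N<r\le1$, and let $D=\lfloor(1-r)N\rfloor$. The least size of a relaxation with ratio $r$ is*
$$O(q^{2K+1-D})\qquad\text{and}\qquad\Omega\big((q/\log q)^{2K+1-D}\big).$$

Proof. Suppose that $I$ omits $d<D$ components. Position $v$ belongs to the $K+1$ components $v-K,\ldots,v$. The first and last of these that remain in $I$ have indices at least $K-d$ apart. Together they cover at least $2K+1-d$ positions, which are distinct since $N\ge2K+1$.

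Thus every vertex of $G_I$ has degree at least $2K-d$. Treewidth is at least the minimum degree, so $\mathrm{tw}(G_I)>2K-D$. Taking $\pi$ uniform gives $\rho_{2K-D}\le1-D/N$, and (3) gives equality.

For the second statement, $\rho_{2K-D-1}<r\le\rho_{2K-D}$ and $2K-D-1\ge K$. Apply Theorems 4.2 and 5.2. □

## 6 Lower Bounds on Running Time

The product in Lemma 5.1 enlarges the alphabet greatly. This was harmless because $\Omega$ was fixed while $q$ grew. A reduction from satisfiability cannot afford such a product, so we create the gap in another way.

### 6.1 Creating a gap

Let $F$ be the field with $p$ elements, where $p$ is prime. A *cyclic program* has a finite control set $\Gamma$ and stages $0,\ldots,T-1$, where $T\ge2$. Stage $t$ has a move $\Delta_t:\Gamma\to F^K$ and a test $A_t\subseteq\Gamma\times F^K$. For $t\ge1$ it also has a transition relation $R_t\subseteq\Gamma^2$.

A *run* consists of control states $\gamma_t$ and register values $\mathbf u_t\in F^K$ such that
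$$(\gamma_{t-1},\gamma_t)\in R_t,\qquad(\gamma_t,\mathbf u_t)\in A_t,\qquad\mathbf u_{t+1}=\mathbf u_t+\Delta_t(\gamma_t),\qquad\mathbf u_T=\mathbf u_0.$$
The program *freezes $D$ coordinates* if the first $D$ coordinates of every move are zero. The frozen coordinates will detect up to $D$ errors, while still holding data that the tests can read.

**Lemma 6.1** *Suppose that a cyclic program freezes $D<K$ coordinates, and that $N=KT\le p$. There is an adjacent-model function $f$ with parameters $N,K$, alphabet $F\times\Gamma$, and 0/1 tables, such that $\max f=N$ if the program has a run, and $\max f\le N-D-1$ otherwise.*

Proof. For $0\le i<N$ let $\mathbf d_i=(1,i,\ldots,i^{K-1})\in F^K$, and extend the subscripts mod $N$. By the Vandermonde determinant, any $K$ of these vectors are independent. So are any $D$ of them after truncation to their first $D$ coordinates.

We first identify strings in $F^N$ with closed walks. Let $\phi_j$ be a nonzero linear functional that vanishes on $\mathbf d_{j-K+1},\ldots,\mathbf d_{j-1}$. Then $\phi_j(\mathbf d_j)\ne0$. The functionals $\phi_i,\ldots,\phi_{i+K-1}$ are independent, because their values on $\mathbf d_i,\ldots,\mathbf d_{i+K-1}$ form a triangular matrix with nonzero diagonal.

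Given $\mathbf y\in F^N$, define $\mathbf z_i\in F^K$ by $\phi_j(\mathbf z_i)=y_j$ for $i\le j<i+K$. The common kernel of $\phi_{i+1},\ldots,\phi_{i+K-1}$ is spanned by $\mathbf d_i$. Hence there are $e_i\in F$ with
$$\mathbf z_{i+1}-\mathbf z_i=e_i\mathbf d_i,\qquad\mathbf z_N=\mathbf z_0.\tag{7}$$
The symbols $y_i,\ldots,y_{i+K}$ determine $\mathbf z_i$ and $e_i$. Conversely, every closed walk of the form (7) arises from the string $y_j=\phi_j(\mathbf z_j)$.

Assign positions $tK,\ldots,tK+K-1$ to stage $t$. Their vectors form a basis, so we can write
$$\Delta_t(\gamma)=\sum_{i=tK}^{tK+K-1}\delta_i(\gamma)\mathbf d_i.$$
Each position holds a field element and a control state. For $0\le j<N-1$, the *control condition* on positions $j,j+1$ requires equal states if they are in the same stage, and a pair in $R_t$ if $j+1=tK$.

Let position $i$ belong to stage $t$ and hold state $\gamma$. Set $f_i=1$ exactly when all of the following hold:

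* (a) the control conditions for all consecutive pairs within $S_i$;
* (b) $e_i=\delta_i(\gamma)$;
* (c) $\big(\gamma,\ \mathbf z_i-\sum_{j=tK}^{i-1}\delta_j(\gamma)\mathbf d_j\big)\in A_t$.

A run gives a closed walk with $\mathbf z_{tK}=\mathbf u_t$ and $e_i=\delta_i(\gamma_t)$, and hence a string of fitness $N$.

Conversely, suppose that a string has at most $D$ zero components. Each control condition is checked by at least $K>D$ components, so all of them hold. Each stage therefore has a single state $\gamma_t$, and these states obey the transition relations.

For $i$ in stage $t$, let $\varepsilon_i=e_i-\delta_i(\gamma_t)$. By (b), at most $D$ of these errors are nonzero. Summing (7) around the ring gives
$$\sum_i\varepsilon_i\mathbf d_i=-\sum_t\Delta_t(\gamma_t).$$
The first $D$ coordinates of the right side vanish. Independence of the truncated vectors forces every $\varepsilon_i$ to be zero.

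Thus $\mathbf u_t=\mathbf z_{tK}$ follows the moves of the program. For each of the $K$ components of stage $t$, condition (c) now reads $(\gamma_t,\mathbf u_t)\in A_t$. At least one of these components is nonzero, so the test holds. We have a run. □

### 6.2 The fixed $K$ case

A frozen coordinate stores one field element. A moving coordinate can store nearly two, namely a starting point and a velocity. The closure of the ring, together with a small counter, keeps the velocity constant.

**Lemma 6.2** *Fix $K$, $D<K$, and a positive integer $h$. Given a branching program with $n$ variables and $s$ nodes, put*
$$\ell=\left\lceil\frac{n}{(2K-D)h}\right\rceil,\qquad W=(s+1)2^\ell.$$
*For every prime $p>W^h$, there is a cyclic program that freezes $D$ coordinates, has $T=(s+1)Kh$ and $|\Gamma|=O(s^22^{4\ell})$, and has a run exactly when the branching program is satisfiable.*

Proof. Pack $h$ digits in base $W$ into each register coordinate. This defines an additive map from $\mathbb Z^{Kh}$ to $F^K$ which is injective on $\{0,\ldots,W-1\}^{Kh}$. Call a digit *small* if it lies in $\{0,\ldots,2^\ell-1\}$.

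Represent an assignment by pairs of small digits $(x_j,v_j)$ for $1\le j\le Kh$, with $v_j=0$ for $j\le Dh$. This provides $(2K-D)h\ell\ge n$ bits. We call $(x_j,v_j)$ *block* $j$, and we call $v_j$ its velocity. All guessed velocities below are required to be zero for $j\le Dh$, so the first $D$ coordinates are frozen.

The control keeps a node of the branching program, initially the start node, and a counter, initially zero. The first stage also tests that the register is the packing of small digits $x_1,\ldots,x_{Kh}$.

There are $s+1$ sweeps, each with one stage for every block. In sweep $t=0,\ldots,s-1$, the stage for block $j$ does the following.

1. Guess small digits $\hat x_{t,j}$ and $\hat v_{t,j}$.
2. Test that digit $j$ of the register is $\hat x_{t,j}+t\hat v_{t,j}$.
3. Add $\hat v_{t,j}$ to that digit, and add $\hat v_{t,j}^2$ to the counter.
4. Advance the branching program for as long as it queries block $j$, answering from the guessed digits.

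In the last sweep, the stage for block $j$ guesses a small digit $v_j$. It subtracts $sv_j$ from digit $j$, and $sv_j^2$ from the counter. All changes to the register are made through the additive packing map. The final stage tests that the resulting counter is zero and the node is accepting.

A control state records the current guesses, the updated node, and the updated counter. The counter has absolute value at most $sKh4^\ell$, which gives the bound on $|\Gamma|$.

A satisfying assignment gives a run by guessing truthfully. No digit reaches $W$, and each of the first $s$ sweeps advances at least one edge until a sink is reached.

Conversely, take a run. The register returns to its initial value, so injectivity of the packing gives $\sum_t\hat v_{t,j}=sv_j$ for every $j$. The counter gives $\sum_{t,j}\hat v_{t,j}^2=s\sum_jv_j^2$. Hence
$$\sum_{t,j}(\hat v_{t,j}-v_j)^2=s\sum_jv_j^2-2s\sum_jv_j^2+s\sum_jv_j^2=0.$$
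So $\hat v_{t,j}=v_j$ in every sweep. The digit tested in step 2 is then $x_j+tv_j$, which forces $\hat x_{t,j}=x_j$. The branching program has therefore accepted a single assignment. □

**Theorem 6.3** *Fix $K$, $0\le D\le K-2$, and $\epsilon>0$. Suppose that an algorithm distinguishes $\max f=N$ from $\max f\le N-D-1$, for adjacent-model functions with 0/1 tables, in time $N^{O(1)}q^{2K-D-\epsilon}$. Then there is a fast satisfiability algorithm for branching programs.*

Proof. We may assume $\epsilon\le1$. Apply Lemmas 6.2 and 6.1, using a prime $p$ that exceeds $\max(W^h,KT)$ by a factor of at most 2. Then
$$N=O(s),\qquad q=p|\Gamma|\le 2^{(h+4)\ell}(s+1)^{O(1)}.$$
Each table entry can be computed in time polynomial in $n+s$. There are $Nq^{K+1}$ entries, and $K+1\le2K-D-\epsilon$. Finding $p$ by trial division costs less than writing the tables.

The total time is therefore $2^{e}(n+s)^{O(1)}$, where
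$$e=(h+4)\ell(2K-D-\epsilon)\le\Big(1+\frac4h\Big)\Big(1-\frac{\epsilon}{2K-D}\Big)n+O(1).$$
For a large enough constant $h$, the coefficient of $n$ is less than 1. □

By (2), the exponent in Theorem 6.3 is within $\omega-2$ of the best possible. Since $\omega<3$, in the absence of a fast satisfiability algorithm each additional unit of error in this range makes the problem polynomially easier.

### 6.3 The fixed alphabet case

Thompson and Wright group symbols in order to decrease $K$. We split symbols in order to decrease $q$.

Let $f$ be an adjacent-model function over $\Sigma^B$ with parameters $K'$ and $N'>K'+2$. Regard its argument as a string of length $N=N'B$ over $\Sigma$, and put $K=(K'+2)B$. The positions read by $f_i$ lie in each of the $B$ windows of length $K+1$ that start at $iB-B+1,\ldots,iB$. Give each of these windows a copy of $f_i$. The result is the adjacent-model function $Bf$ over $\Sigma$, with parameters $N$ and $K$.

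**Corollary 6.4** *Fix an alphabet of size $q\ge2$, and fix $0\le\delta<1$ and $\epsilon>0$.*

1. *For adjacent-model functions with 0/1 tables, a string of fitness at least $\max f-\delta K$ can be found in time $N^{O(1)}q^{(2-\delta)K}$. If it can be found in time $N^{O(1)}q^{(2-\delta-\epsilon)K}$, then there is a fast satisfiability algorithm for branching programs.*
2. *Let $N=cK$ for a fixed integer $c\ge2$. The adjacent pattern has relaxations with ratio $1-\delta/c$ and size $O(N^2q^{(2-\delta)K})$. For infinitely many $K$, every relaxation with this ratio has size at least $q^{(2-\delta-\epsilon)K}$.*

Proof. The upper bounds follow from Section 4 by discarding $\lfloor\delta K\rfloor$ components. For the lower bounds we may assume $\epsilon\le1$. Choose a constant $K'$ so large that
$$\epsilon(K'+2)\ge5\qquad\text{and}\qquad D:=\lfloor\delta(K'+2)\rfloor\le K'-3.$$

For statement 1, take an instance of the problem in Theorem 6.3 with parameters $N',K',D$ and alphabet size $Q$. If $N'\le K'+2$, solve it by enumeration. Otherwise duplicate symbols until the alphabet size is $q^B$, where $B=\lceil\log_qQ\rceil$, and split the symbols. The gap becomes $(D+1)B>\delta K$, so the assumed algorithm decides the instance.

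Apart from factors polynomial in $N'$ and $\log Q$, enumerating or writing the tables takes time $Q^{K'+2}$, and the algorithm takes time $Q^{(2-\delta-\epsilon)(K'+2)}$. Both exponents are at most $2K'-D-1$, so Theorem 6.3 applies.

For statement 2, let $N'=c(K'+2)$ and $K=(K'+2)B$. By splitting symbols, a relaxation for $N,K,\Sigma$ yields one for $N',K',\Sigma^B$ with the same size and ratio. For large $B$, Corollary 5.4 shows that its size is at least
$$q^{B(2K'-D)}\ge q^{(2-\delta-\epsilon)K}.\qquad\square$$

## 7 Conclusion

For a fixed pattern and a growing alphabet, the numbers $\rho_w$ describe what linear programs can achieve. For $w\ge K$, size $O(q^{w+1})$ gives ratio $\rho_w$, and no fixed improvement is possible until the size is nearly $q^{w+2}$. In the adjacent model with $N\ge 2K+1$, each such step recovers exactly one component.

For general algorithms over a fixed alphabet, the exponent $3K$ of Thompson and Wright becomes $(2-\delta)K$ when the tables are 0/1 and an error of $\delta K$ is allowed, for $0\le\delta<1$. The constant cannot be lowered without a fast satisfiability algorithm for branching programs.

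Some questions remain. We do not know whether the logarithms in Theorem 5.2 are needed, or what the corresponding trade-off is for semidefinite relaxations. For fixed $K$, our time bounds differ by $\omega-2$ in the exponent. Finally, all of our hard functions have specially constructed tables, so the results do not address $NK$ landscapes with random tables.

## References

Abboud, A., Hansen, T. D., Vassilevska Williams, V., and Williams, R. (2016) Simulating Branching Programs with Edit Distance and Friends. *Proceedings of STOC*.

Abboud, A., Lewi, K., and Williams, R. (2014) Losing Weight by Gaining Edges. *Proceedings of ESA*.

Aboulker, P., Fiorini, S., Huynh, T., Macchia, M., and Seif, J. (2019) Extension Complexity of the Correlation Polytope. *Operations Research Letters*, vol. 47.

Alman, J., and Vassilevska Williams, V. (2026) Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs. arXiv:2610.06783.

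Atserias, A., Bulatov, A., and Dalmau, V. (2007) On the Power of k-Consistency. *Proceedings of ICALP*.

Baker, B. S. (1994) Approximation Algorithms for NP-Complete Problems on Planar Graphs. *Journal of the ACM*, vol. 41.

Behrend, F. A. (1946) On Sets of Integers Which Contain No Three Terms in Arithmetical Progression. *Proceedings of the National Academy of Sciences*, vol. 32.

Carbonnel, C., Romero, M., and Živný, S. (2022) The Complexity of General-Valued Constraint Satisfaction Problems Seen from the Other Side. *SIAM Journal on Computing*, vol. 51.

Chan, S. O., Lee, J. R., Raghavendra, P., and Steurer, D. (2016) Approximate Constraint Satisfaction Requires Large LP Relaxations. *Journal of the ACM*, vol. 63.

Dvořák, Z. (2016) Sublinear Separators, Fragility and Subexponential Expansion. *European Journal of Combinatorics*, vol. 52.

Faenza, Y., Muñoz, G., and Pokutta, S. (2022) New Limits of Treewidth-Based Tractability in Optimization. *Mathematical Programming*, vol. 191.

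Fischer, N. (2026) The Hyperclique Hypothesis is False. arXiv:2611.03880.

Gao, Y., and Culberson, J. (2003) On the Treewidth of NK Landscapes. *Proceedings of GECCO*, LNCS 2723.

Göös, M., Lovett, S., Meka, R., Watson, T., and Zuckerman, D. (2016) Rectangles Are Nonnegative Juntas. *SIAM Journal on Computing*, vol. 45.

Kothari, P. K., Meka, R., and Raghavendra, P. (2017) Approximating Rectangles by Juntas and Weakly-Exponential Lower Bounds for LP Relaxations of CSPs. *Proceedings of STOC*.

Kundu, M., Panolan, F., Saurabh, S., Xue, J., and Zehavi, M. (2026) After ETH: Foundations of Subexponential Parameterized Algorithms. arXiv:2612.03668.

Lee, J. R., Raghavendra, P., and Steurer, D. (2015) Lower Bounds on the Size of Semidefinite Programming Relaxations. *Proceedings of STOC*.

Lincoln, A., Vassilevska Williams, V., and Williams, R. (2018) Tight Hardness for Shortest Cycles and Paths in Sparse Graphs. *Proceedings of SODA*.

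Ma, H. H., and Wolf, J. K. (1986) On Tail Biting Convolutional Codes. *IEEE Transactions on Communications*, vol. 34.

Romero, M., Wrochna, M., and Živný, S. (2021) Treewidth-Pliability and PTAS for Max-CSPs. *Proceedings of SODA*. arXiv:1911.03204.

Seymour, P. D., and Thomas, R. (1993) Graph Searching and a Min-Max Theorem for Tree-Width. *Journal of Combinatorial Theory, Series B*, vol. 58.

Sherali, H. D., and Adams, W. P. (1990) A Hierarchy of Relaxations between the Continuous and Convex Hull Representations for Zero-One Programming Problems. *SIAM Journal on Discrete Mathematics*, vol. 3.

Thompson, R. K., and Wright, A. H. Additively Decomposable Fitness Functions. Computer Science Department, University of Montana.

Yuval, G. (1976) An Algorithm for Finding All Shortest Paths Using $N^{2.81}$ Infinite-Precision Multiplications. *Information Processing Letters*, vol. 4.
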